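# Minimax Rates and Efficiency for Residual Tsallis Entropy from Length-biased Data with Incomplete Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-biased lifetimes are often collected by recruiting $n$ living subjects and following them for a limited time, so that only about $m$ of them are seen to fail. We study estimation of the residual Tsallis entropy of order $\alpha>0$ at a fixed positive age. The law of the follow-up time is known, but is otherwise arbitrary and may change with $n$. For bounded densities with an exponential tail and a bounded number of modes, we find the minimax rate up to a logarithmic factor, for every $\alpha$ and every $0\le m\le n$. The rate changes form at the orders $1/2$, $2/3$ and $3/4$. It also holds for the ordinary Tsallis entropy when the follow-up time is constant. For densities on $[0,1]$ whose logarithm has bounded variation, we find the rate up to a constant, including its logarithmic factor. In this class, given $m/n^{1/3}\to\infty$, a uniformly efficient estimator exists if and only if $m/\sqrt n\to\infty$. We construct one, and compute the leading term of its asymptotic variance for continuous densities and short follow-up.

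**Keywords.** Efficiency, Length-biased data, Minimax rate, Prevalent cohort, Residual Tsallis entropy, Right censoring.

**MSC:** 62G20, 62N02, 94A17.

## 1 Introduction

The uncertainty of a lifetime $X$ with density $f$ is classically measured by the Shannon entropy $-\int f\log f$. Tsallis (1988) placed this quantity in a family indexed by an order $\alpha>0$. For a unit that has reached age $t$, the relevant version is the residual Tsallis entropy
$$\tau_\alpha(X;t)=\frac1{\alpha-1}\left(1-\frac{\int_t^\infty f^\alpha}{\bar F(t)^\alpha}\right),\tag{1.1}$$
where $\bar F$ is the survival function (Nanda and Paul, 2006). The age $t=0$ gives the Tsallis entropy itself. The limit $\alpha\to1$ gives the residual entropy of Ebrahimi (1996).

Zamini et al. (2024) proposed kernel estimators of (1.1) for completely observed length-biased lifetimes. They did not ask what accuracy is possible. Moreover, the examples of length-biased data that they cite, such as Asgharian et al. (2002), are prevalent cohorts, in which many subjects are still alive when the study ends. An investigator therefore needs to know how well (1.1) can be estimated from $n$ subjects and $m$ observed failures.

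The distribution function has been studied under this kind of censoring by Vardi (1989), Vardi and Zhang (1992), Bickel and Ritov (1994) and Asgharian and Wolfson (2005), and the density by Asgharian et al. (2012). Their limit distributions assume a positive limiting fraction of uncensored observations. With no uncensored observations, Neubert et al. (2024) give upper bounds for quadratic functionals. For direct samples, optimal estimation of integral functionals was developed by Birgé and Massart (1995), Laurent (1996), Han et al. (2020) and Berrett and Samworth (2023), among others. We know of no minimax or efficiency theory for entropy from censored length-biased data, even for a fixed censoring law.

In this paper we give such a theory for a known follow-up law, over the whole range from no follow-up to complete follow-up. There are two main findings.

First, the value of follow-up depends on the order. For bounded unimodal densities with exponential tails, follow-up begins to improve the polynomial rate at $m=n^{1/3}$ if $\alpha>2/3$, but only at $m=n^{1/2}$ if $\alpha\le2/3$. Ages and failure times together can be polynomially more informative than either source alone, and this happens exactly when $\alpha>1/2$.

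Second, efficient inference needs many more than $\sqrt n$ failures. We prove this for densities on $[0,1]$ whose logarithm has bounded variation. Above the threshold we construct an efficient estimator. Below it, sparse perturbations of the density move the entropy without being detected.

Section 2 describes the model, and Section 3 defines two estimators. Section 4 states the main results, which are illustrated in Section 5. Section 6 concludes, and the Appendix contains all proofs.

## 2 The Concepts of Length-biased Follow-up and Residual Tsallis Entropy

Let $\mu=EX<\infty$, and put
$$\theta=f/\mu,\qquad S(y)=\int_y^\infty\theta=\bar F(y)/\mu .$$
Under stationary incidence, the age $A$ and remaining life $R$ of a recruited subject have joint density $\theta(a+r)$ (Asgharian and Wolfson, 2005). Thus $A+R$ has the length-biased density $y\theta(y)$, and $A$ has density $S$.

The subject is followed for a time $T\in[0,\infty]$, independent of $(A,R)$. We observe $n$ independent copies of
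$$A,\qquad Y=A+\min(R,T),\qquad D=1(R\le T).$$
The model of Zamini et al. (2024) is $T=\infty$. Define
$$v(y)=P(T<y),\qquad w(y)=E\min(T,y)=\int_0^y(1-v).$$
An observation has likelihood proportional to $\theta(Y)^DS(Y)^{1-D}$, so $(Y,D)$ is sufficient. Integrating out $A$ gives
$$P(Y\in dy,D=1)=w(y)\theta(y)\,dy,\qquad P(Y\in dy,D=0)=v(y)S(y)\,dy.\tag{2.1}$$
We measure the amount of follow-up by
$$\Delta=w(1),\qquad m=n\Delta .$$
Since $w$ is concave, $\Delta\min(y,1)\le w(y)\le\Delta\max(y,1)$. On the classes below, the expected number of observed failures is therefore of order $m$.

Failure times and ages each give unbiased estimators of linear functionals of $\theta$:
$$E\frac{Dg(Y)}{w(Y)}=\int g\theta\quad(m>0),\qquad E\chi'(A)=\int\chi'S=\int\chi\theta .\tag{2.2}$$
Here $\chi$ is absolutely continuous and $\chi(0)=0$.

Let $\phi(u)=(u-u^\alpha)/(\alpha-1)$, with $\phi(u)=-u\log u$ when $\alpha=1$. Then $\phi''(u)=-\alpha u^{\alpha-2}$. With $B=\int_t^\infty\theta$ and $\Phi=\int_t^\infty\phi(\theta)$, the entropy (1.1) equals
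$$\tau(\theta)=\int_t^\infty\phi(\theta/B)=\frac{\Phi-\phi(B)}{B^\alpha}.\tag{2.3}$$
It does not change when $\theta$ is multiplied by a constant, so we also write $\tau(f)$.

The unit of time is chosen so that $t<1$. We use two classes of densities.

- Fix $K\ge2$ and $M\ge4/(1-t)$. The class $\mathcal U$ consists of the densities such that $f(y)\le M\exp(-y/M)$, $\bar F(t)\ge1/M$, and every set $\{f\le\delta\}$ is a union of at most $K$ intervals.
- Fix $V>0$. The class $\mathcal V$ consists of the positive densities on $[0,1]$ with $TV(\log f)\le V$, where $TV$ is total variation.

Unimodal densities satisfy the interval condition with $K=2$. Members of $\mathcal U$ may have jumps and zeros.

## 3 Proposed Estimators

We write $P_n$ for the sample average and $L=\log n$. The constants $C_1,\dots,C_4$ are taken sufficiently large in terms of $\alpha$, $t$ and the class.

### 3.1 An Estimator for the Class $\mathcal U$

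On $\mathcal U$ we have $\mu\ge1/(2M)$, so $\theta\le M'=2M^2$. Let $J_n=(t,t+C_1L]$ and
$$\Gamma(\delta)=\int_{J_n}\min(\theta,\delta).$$
This is the complement of the excess mass of Müller and Sawitzki (1991). For $0\le u\le M'$,
$$\phi(u)=\phi'(M')u+\alpha\int_0^{M'}\min(u,\delta)\,\delta^{\alpha-2}\,d\delta,\tag{3.1}$$
because both sides vanish at zero and have the same derivative. It is therefore enough to estimate $\Gamma$. We do so by minimizing upper confidence bounds.

Divide $J_n$ into $n$ cells of length $h_0=C_1L/n$. A grid interval is a union $I=(x,y]$ of consecutive cells. For $h=2^jh_0\le|I|/2$, $j\ge0$, put
$$\chi_{I,h}(z)=\min\{1,\operatorname{dist}(z,I^c)/h\},\qquad U(I,h)=\Big(P_n\chi_{I,h}'(A)+C_2\sqrt{L/(nh)}\Big)_+ .$$
For $g=1_I$ or $g=1_I-\chi_{I,h}$, let $W(g)=P_n\{Dg(Y)/w(Y)\}$ and $b_I=L/(nw(x))$. Define
$$G_\delta(g)=\min\Big\{\delta\int g,\ \ W(g)+C_2\big(\sqrt{b_IW(g)}+b_I\big)\Big\},$$
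omitting the second entry when $w(x)=0$. Set
$$U_\delta(I)=\min\Big\{G_\delta(1_I),\ \min_h\big[U(I,h)+G_\delta(1_I-\chi_{I,h})\big]\Big\}.$$
Let $\hat\Gamma(\delta)$ be the minimum of $\sum_IU_\delta(I)$ over partitions of $J_n$ into grid intervals. Finally, put
$$\hat B=\hat\Gamma(M'),\qquad \hat\Phi=\phi'(M')\hat B+\alpha\int_0^{M'}\hat\Gamma(\delta)\delta^{\alpha-2}d\delta,\qquad \hat\tau_1=\frac{\hat\Phi-\phi(\hat B)}{\hat B^\alpha}.\tag{3.2}$$

### 3.2 An Estimator for the Class $\mathcal V$

Let $t>0$, $J=(t,1]$ and $\mathcal T=\{f/\mu:f\in\mathcal V\}$. For $m>0$, put
$$\ell=\sqrt\Delta,\qquad \epsilon=(nm)^{-1/4},\qquad \Lambda=\log(2+n/m^2).$$

**The influence function.** The gradient of $\tau$ at $\theta$ is
$$\psi_\theta=\frac\alpha B\left\{\frac{\phi(\theta/B)}{\theta/B}-\tau(\theta)\right\}1_J,\qquad\text{and}\qquad\int\psi_\theta\,\theta=0.\tag{3.3}$$
Let $g$ be bounded and vanish outside $J$. For $\zeta$ in $\mathcal H=L^2([0,1],v(y)(1-y)dy)$, put
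$$\chi(y)=\int_0^yv\zeta,\qquad \xi=\frac{g-\chi}w,\qquad Z=D\xi(Y)+(1-D)\zeta(Y).$$
By (2.1), under every $\theta\in\mathcal T$,
$$E_\theta Z=\int g\theta,\qquad E_\theta Z^2=Q_\theta(g,\zeta):=\int w\xi^2\theta+\int v\zeta^2S.\tag{3.4}$$
Let $Z[g,\theta]$ correspond to the minimizer of $Q_\theta(g,\cdot)$, which exists by Lemma A.2. The efficient influence function and its variance are
$$Z_f=Z[\psi_\theta,\theta],\qquad \sigma_f^2=E_fZ_f^2 .$$
Both depend on the law of $T$, and hence on $n$.

**A pilot estimator.** Split the sample into three equal parts, dropping at most two observations. Denote their averages by $P_{n,1},P_{n,2},P_{n,3}$. For $g$ vanishing outside $J$, let $\bar g(y)=\ell^{-1}\int_{y-\ell}^yg$ and
$$\hat\Theta_j(g)=P_{n,j}\Big\{\bar g'(A)+\frac{D(g-\bar g)(Y)}{w(Y)}\Big\}.\tag{3.5}$$
This is unbiased for $\int g\theta$ by (2.2). Put $s_I^2=\min(|I|,\ell)/m$ and $h_1=(L/n)^{1/3}$. Bisect $J$ repeatedly until its cells have length $h_*\in(\epsilon/(2L),\epsilon/L]$.

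Choose $\tilde\theta\in\mathcal T$, with tail integral $\tilde S$, such that
$$\big|\tilde S(x)-h_1^{-1}P_{n,1}1(x<A\le x+h_1)\big|<C_3h_1\tag{3.6}$$
at all multiples $x$ of $h_1$ in $[0,1]$. If $m>n^{1/3}L^{2/3}$, require also that
$$\Big|\int_I\tilde\theta-\hat\Theta_1(1_I)\Big|<C_3\big(\sqrt L\,s_I+L/m\big)\tag{3.7}$$
for every union $I$ of consecutive cells. To make the choice measurable, take the first solution in a fixed $L^1$-dense sequence in $\mathcal T$, or the first member of that sequence if there is no solution. When $m<n^{2/5}$, set $\hat\tau_2=\tau(\tilde\theta)$.

**A second-order correction.** Let $m\ge n^{2/5}$. For a dyadic subinterval $I$ of $J$, let $H_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Mark an interval with $|I|>h_*$ if
$$|I|\ge m^{-1/2}\quad\text{or}\quad|\hat\Theta_1(H_I)|>2\nu_I,\qquad \nu_I=C_4s_I\log^{1/2}\Big(2+\frac1{m|I|^2}\Big).$$
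Bisecting all marked intervals and their ancestors gives a partition $\mathcal P$ of $J$. Let $\Pi$ denote averaging over its cells, and let $p=\Pi\tilde\theta$ have values $p_I$. Put $B_p=\int_Jp$ and $\tilde Z=Z[\psi_p,\tilde\theta]$. Define
$$\hat\tau^{(1)}=\tau(p)+P_{n,2}\tilde Z+\frac1{2B_p^\alpha}\sum_{I\in\mathcal P}|I|\phi''(p_I)\Big(\frac{\hat\Theta_2(1_I)}{|I|}-p_I\Big)\Big(\frac{\hat\Theta_3(1_I)}{|I|}-p_I\Big).\tag{3.8}$$
Let $\hat\tau_2$ be the average of (3.8) over the three cyclic orders of the subsamples. We estimate $\sigma_f^2$ by $\hat\sigma^2=\min_\zeta Q_{\tilde\theta}(\psi_p,\zeta)$.

Both estimators are truncated to a fixed bounded interval that contains the range of $\tau$ on the class with a margin of one.

Second-order corrections go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). Thresholding the quadratic term, and the sparse prior in our lower bound, follow ideas used in Gaussian sequence models by Cai and Low (2005) and Collier et al. (2017).

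## 4 Main Results

The minimax risk over a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\hat\tau}\sup_{f\in\mathcal F}E_f|\hat\tau-\tau(f)|.$$
The order $\alpha>0$ is fixed. Positive constants $c,C$ depend only on $\alpha$, $t$ and the class. Inequalities hold for all sufficiently large $n$, uniformly over the law of $T$.

**Assumptions.**

**A1.** The law of $T$ is known. It may depend on $n$.

**A2.** The age $t\in(0,1)$ is fixed.

**A3.** The age is $t=0$, and $T$ is a constant in $[0,\infty]$.

**A4.** The fixed density $f\in\mathcal V$ satisfies $\liminf_n\ell\sigma_f^2>0$.

Assumption A4 says that $\sigma_f/\sqrt n$ has exact order $\epsilon$. Theorem 4.5 gives sufficient conditions for it.

### 4.1 Minimax Rates for the Class $\mathcal U$

With the convention $1/0=\infty$, define
$$e(\delta)=\min\left\{\delta,\ \Big(\frac\delta m\Big)^{1/2},\ \Big(\frac\delta n\Big)^{1/3},\ \Big(\frac\delta{nm}\Big)^{1/4}\right\},\qquad \rho_n=\sup_{0<\delta\le1}\delta^{\alpha-1}e(\delta).$$

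**Theorem 4.1.** *Under A1 and either A2 or A3,*
$$c\rho_n\le\mathcal R_n(\mathcal U)\le\sup_{f\in\mathcal U}E_f|\hat\tau_1-\tau(f)|\le C\rho_n(\log n)^{5/2}.$$
*The values of $\rho_n$ are those in Table 1.*

Table 1: The rate $\rho_n$.

| | $\alpha\le\frac12$ | $\frac12\le\alpha\le\frac23$ | $\frac23\le\alpha\le\frac34$ | $\alpha\ge\frac34$ |
|---|---|---|---|---|
| $m\le n^{1/3}$ | $n^{-\alpha/2}$ | $n^{-\alpha/2}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $n^{1/3}\le m\le n^{1/2}$ | $n^{-\alpha/2}$ | $n^{-\alpha/2}$ | $n^{\alpha-1}m^{2-3\alpha}$ | $(nm)^{-1/4}$ |
| $n^{1/2}\le m\le n$ | $m^{-\alpha}$ | $n^{1/2-\alpha}m^{\alpha-1}$ | $n^{1/2-\alpha}m^{\alpha-1}$ | $(nm)^{-1/4}$ |

The first row is the rate from ages alone. By the case $m=n$, a sample of $m$ complete lifetimes gives the rate $m^{-\min(\alpha,1/2)}$. Every entry involving both $n$ and $m$ is polynomially smaller than both of these in the interior of its region. The alternatives in our lower bound have the same $\bar F(t)$, so the difficulty comes from the nonlinear numerator of (1.1).

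### 4.2 Exact Rates and Efficiency for the Class $\mathcal V$

**Theorem 4.2.** *Under A1 and A2,*
$$cr_n\le\mathcal R_n(\mathcal V)\le\sup_{f\in\mathcal V}E_f|\hat\tau_2-\tau(f)|\le Cr_n,$$
*where*
$$r_n=\begin{cases}(\log n/n)^{1/3},& m\le n^{1/3}(\log n)^{2/3},\\[1mm] (nm)^{-1/4}\log^{1/2}(2+n/m^2),& m>n^{1/3}(\log n)^{2/3}.\end{cases}$$

Call a sequence of estimators *uniformly efficient* on $\mathcal F\subset\mathcal V$ if
$$\hat\tau-\tau(f)=P_nZ_f+o_P(\epsilon)\quad\text{uniformly in }f\in\mathcal F.\tag{4.1}$$
For $\eta>0$, write $\mathcal N_\eta(f)=\{f_1\in\mathcal V:TV(\log(f_1/f))\le\eta\}$.

**Theorem 4.3.** *Let A1 and A2 hold, and let $m/n^{1/3}\to\infty$.*

*(a) If $m/\sqrt n\to\infty$, then $\hat\tau_2$ is uniformly efficient on $\mathcal V$. If A4 also holds, then*
$$\sqrt n\,\{\hat\tau_2-\tau(f)\}/\hat\sigma\ \xrightarrow{d}\ N(0,1).$$

*(b) If $m/\sqrt n\not\to\infty$, no sequence of estimators is uniformly efficient on any $\mathcal N_\eta(f)$ with $TV(\log f)<V$.*

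The next theorem justifies the word efficient.

**Theorem 4.4.** *Let A1, A2 and A4 hold, with $TV(\log f)<V$ and $m/n^{1/3}\to\infty$. For every sequence of estimators, every $\eta>0$, and every bounded, continuous, nondecreasing loss $\mathcal L\ge0$,*
$$\liminf_n\sup_{f_1\in\mathcal N_\eta(f)}E_{f_1}\mathcal L\big(\sqrt n\,|\hat\tau-\tau(f_1)|/\sigma_f\big)\ge E\,\mathcal L(|N(0,1)|).$$

**Theorem 4.5.** *Let A2 hold, $f\in\mathcal V$ and $\Delta>0$. Then $\sigma_f^2\ge\int_J\psi_\theta(y)^2\theta(y)y^{-1}dy$, with equality when $T=\infty$. If $f$ is fixed and continuous on $[0,1]$, and $\Delta\to0$, then*
$$\sigma_f^2=\frac{\alpha^2\mu}{2\bar F(t)}\left\{\frac{\phi(\lambda)}\lambda-\tau(f)\right\}^2\sqrt{\frac\lambda{w(t)}}+o(\Delta^{-1/2}),\tag{4.2}$$
*where $\lambda=f(t)/\bar F(t)$ is the hazard rate at $t$.*

Thus A4 holds if $\Delta$ stays away from zero and $f$ is not a.e. constant on $J$. It also holds if $\Delta\to0$, $f$ is continuous, and the expression in braces in (4.2) is nonzero.

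## 5 An Illustration

Take the Shannon order $\alpha=1$ and a constant follow-up time $\Delta\to0$, with $\sqrt n\,\Delta\to\infty$. Let $f\in\mathcal V$ be continuous, with $\tau(f)\ne-\log\lambda$. By Theorems 4.3 and 4.5, $\hat\tau_2$ is asymptotically normal with variance
$$\frac{\mu\sqrt\lambda\,\{\tau(f)+\log\lambda\}^2}{2\bar F(t)\sqrt{nm}} .$$
Doubling the cohort therefore has the same effect as quadrupling the follow-up time. Suppose that recruitment costs are proportional to $n$, and follow-up costs to the planned person-time $m=n\Delta$. Within this regime, the leading term is then minimized by dividing the budget equally between the two.

## 6 Conclusion

We obtained the minimax rate for residual Tsallis entropy of every order and for every amount of follow-up. It is determined up to logarithms on $\mathcal U$ and up to constants on $\mathcal V$. On $\mathcal V$ we also found the exact threshold for uniformly efficient estimation, and an estimator that attains the information bound above it.

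The results assume a known follow-up law and a fixed age. The efficiency theory requires bounded support and a density bounded away from zero. The tuning constants were chosen for the proofs, and finite-sample performance has not been studied.

## Appendix

We use Bernstein's inequality in the following form. The mean of $n$ i.i.d. variables, bounded by $b$ and with variance at most $s^2$, differs from its expectation by more than $u$ with probability at most $2\exp\{-cn\min(u^2/s^2,u/b)\}$.

### The class $\mathcal U$

**Lemma A.1.** *Under the assumptions of Theorem 4.1, with probability at least $1-1/n$,*
$$0\le\hat\Gamma(\delta)-\Gamma(\delta)\le CL^{3/2}e(\delta)\qquad\text{for all }0<\delta\le M'.$$

**Proof.** The variable $\chi_{I,h}'(A)$ is bounded by $1/h$ and has second moment at most $C/h$, and $nh\ge L$. The variable $Dg(Y)/w(Y)$ lies in $[0,1/w(x)]$ and has second moment at most $\int g\theta/w(x)$. There are $O(n^2L)$ test functions. Hence, with probability at least $1-1/n$, all of them satisfy
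$$0\le U(I,h)-\int\chi_{I,h}\theta\le C\sqrt{\frac L{nh}},\qquad \Big|W(g)-\int g\theta\Big|\le C\Big\{\Big(b_I\int g\theta\Big)^{1/2}+b_I\Big\}.$$
The second constant does not depend on $C_2$. For large $C_2$, the second entry of $G_\delta(g)$ therefore exceeds $\int g\theta$ by an amount between $0$ and $C\{(b_I\int g\theta)^{1/2}+b_I\}$.

For $\chi=0$ or $\chi=\chi_{I,h}$, and $g=1_I-\chi$, we have
$$\int_I\min(\theta,\delta)\le\int\chi\theta+\min\Big\{\int g\theta,\ \delta\int g\Big\}.$$
So the *excess* $U_\delta(I)-\int_I\min(\theta,\delta)$ is nonnegative, and $\hat\Gamma\ge\Gamma$. The excess is at most $\delta|I|$, and it is zero if $\theta>\delta$ on $I$.

Suppose next that $\theta\le\delta$ on $I=(x,y]$. With $z=\delta\int g$,
$$G_\delta(g)-\int g\theta\le\min\{z,C(\sqrt{b_Iz}+b_I)\}\le C\min\{z,\sqrt{b_Iz}\}.\tag{A.1}$$
If $w(x)\ge c\Delta$, this is at most $C\sqrt L\,\gamma(z)$, where $\gamma(z)=\min\{z,\sqrt{z/m}\}$. Taking $g=1_I$ bounds the excess by $CL^{3/2}\gamma(\delta)$. For every $h>0$, the excess is also at most
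$$CL^{3/2}\{(nh)^{-1/2}+\gamma(\delta h)\}.$$
Indeed, if $h_0\le h\le|I|/2$, round $h$ down to an allowed width. If $h>|I|/2$, take $g=1_I$. If $h<h_0$, use $\delta|I|\le CL$. The choices $h=(n\delta^2)^{-1/3}$ and, when $m>0$, $h=\{m/(n\delta)\}^{1/2}$ now show that the excess is at most $CL^{3/2}e(\delta)$.

It remains to choose a partition. Note that $e(\delta)\ge c\min\{\delta,\sqrt{\delta/n}\}$ for $\delta\le M'$. At most $4K$ cells have a boundary point of $\{\theta\le\delta\}$ in their closure. Each has excess at most $\delta h_0\le CLe(\delta)$. The other cells form at most $4K+1$ grid intervals, on each of which either $\theta\le\delta$ or $\theta>\delta$ throughout. Under A2, $w(x)\ge t\Delta$, which finishes the proof.

Under A3, $w(x)\ge\min(x,\Delta)$. Make further cuts at $h_0,2h_0,4h_0,\dots$, stopping at the first of these that is at least $\Delta$. The first cell has excess at most $\delta h_0$. There are $O(L)$ pieces with left endpoint $x\in[h_0,\Delta)$. Each has $|I|\le x$ and $b_I\le L/(nx)$. If $\theta\le\delta$ on such a piece, (A.1) bounds its excess by $C\min\{\delta,\sqrt{L\delta/n}\}\le C\sqrt L\,e(\delta)$. All other pieces are treated as before. ∎

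**Proof of Theorem 4.1.**

*The table.* If $m\le\sqrt n$, then $e(\delta)$ equals $\delta$, $(\delta/n)^{1/3}$ and $(\delta/(nm))^{1/4}$ in turn, with changes at $n^{-1/2}$ and $n/m^3$. If $m\ge\sqrt n$, it equals $\delta$, $(\delta/m)^{1/2}$ and $(\delta/(nm))^{1/4}$ in turn, with changes at $1/m$ and $m/n$. Maximizing $\delta^{\alpha-1}e(\delta)$ over $(0,1]$ gives Table 1. The points $\delta=1$ and $\delta=1/n$ show that $\rho_n\ge\max(n^{-1/2},n^{-\alpha})$.

*Upper bound.* For large $C_1$, the region beyond $J_n$ contributes $O(1/n)$ to $B$ and $\Phi$. Splitting the integral at $1/n$ and $1$ gives
$$\int_0^{M'}\delta^{\alpha-2}e(\delta)\,d\delta\le n^{-\alpha}/\alpha+L\rho_n+Ce(1)\le CL\rho_n .$$
By (3.1) and Lemma A.1, $|\hat B-B|+|\hat\Phi-\Phi|\le CL^{5/2}\rho_n$ with probability at least $1-1/n$. On $\mathcal U$, $\Phi$ is bounded and $M^{-4}\le B\le2M$, so (2.3) is Lipschitz near these values. After truncation, the exceptional event contributes $O(1/n)$.

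*Lower bound.* Put $t_j=t+j(1-t)/4$, $\eta=1/3$ and $0<\delta\le1/4$. Let $f_0$ equal $\delta$ on $(0,t_1]$ and $(1+3\eta)\delta$ on $(t_1,t_2]$. Spread its remaining mass uniformly over $(t_2,1]$. With $e=e(\delta)$ and a small constant $c_1$, set
$$h=\frac{1-t}4\max\Big\{\frac e\delta,\frac{me^2}\delta\Big\},\qquad a=\frac{c_1e}h,\qquad f_1=f_0+a\big(1_{(t_1-h,t_1]}-1_{(t_1,t_1+h]}\big).$$
Then $h\le(1-t)/4$ and $a\le\eta\delta$. Both densities are nondecreasing on $(0,1]$ and bounded by $2/(1-t)$, and both belong to $\mathcal U$. They have the same $\bar F(t)\le1$, so
$$\tau(f_1)-\tau(f_0)\ge h\int_0^a\{\phi'(\delta+u)-\phi'((1+3\eta)\delta-u)\}\,du\ge cc_1\delta^{\alpha-1}e .$$

The laws (2.1) are the normalized versions of $(wf_i,v\bar F_i)$, whose masses are bounded below. Normalization multiplies the Hellinger distance by at most a constant. Also $|\bar F_1-\bar F_0|\le ah$, and this difference vanishes outside $(t_1-h,t_1+h)$, an interval on which $\bar F_0\ge c$. The Hellinger distance $d_H$ for one observation therefore satisfies
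$$nd_H^2\le Cn\Big(\frac{\Delta a^2h}\delta+a^2h^3\Big)=Cc_1^2\Big(\frac{me^2}{\delta h}+ne^2h\Big)\le Cc_1^2 .$$
The last step uses $ne^3\le\delta$ and $nme^4\le\delta$. For small $c_1$, the two sample laws have total variation distance at most $1/2$. Every estimator thus has risk at least $c\delta^{\alpha-1}e(\delta)$ under one of them. Since $e(4\delta)\le4e(\delta)$, the supremum over $\delta\le1/4$ is at least $c\rho_n$. ∎

With $\delta=1$ and a sufficiently small fixed $\eta$, the same two densities belong to $\mathcal V$. Hence
$$\mathcal R_n(\mathcal V)\ge c\,e(1).\tag{A.2}$$

### Lemmas for the class $\mathcal V$

From now on A1 and A2 hold. Write $\|g\|_{BV}=\|g\|_\infty+TV(g)$, and let $\|\cdot\|_J$ be the norm of $L^2(J)$. The members of $\mathcal T$ are uniformly bounded away from zero and have uniformly bounded $BV$ norms. The same holds for their averages over any partition of $J$ into intervals. For such functions, (2.3) and (3.3) give
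$$\|\psi_\theta\|_{BV}\le C,\qquad \|\psi_{\theta_1}-\psi_\theta\|_J\le C\|\theta_1-\theta\|_J,\qquad \Big|\tau(\theta_1)-\tau(\theta)-\int\psi_\theta\theta_1\Big|\le C\|\theta_1-\theta\|_J^2 .\tag{A.3}$$
For $I=J$ or $I=[0,1]$, integration by parts gives
$$\Big|\int_Ig(\tilde\theta-\theta)\Big|\le C\|g\|_{BV}\sup_I|\tilde S-S| .\tag{A.4}$$
We shall also use the identities
$$\epsilon^2=\frac1{n\ell}=\frac\ell m,\qquad m\epsilon=\frac\ell\epsilon=\Big(\frac{m^3}n\Big)^{1/4}.$$

For $g$ vanishing outside $J$, let $\Omega(g)=\sup_{0\le u\le\ell}\|g-g(\cdot-u)\|_J$. Then
$$\|g-\bar g\|_J\le\Omega(g),\qquad \|\bar g'\|_J\le\Omega(g)/\ell,\qquad \Omega(g)^2\le C\min\{\|g\|_J^2,\ell\|g\|_{BV}^2\}.\tag{A.5}$$
Since $w\ge t\Delta$ on $J$, the summands of (3.5) are bounded by $C\|g\|_\infty/\Delta$, and
$$\operatorname{Var}\hat\Theta_j(g)\le\frac Cm\min\{\|g\|_J^2,\ell\|g\|_{BV}^2\}.\tag{A.6}$$
For $g=1_I$ or $g=H_I$, the right side is at most $Cs_I^2$.

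**Lemma A.2.** *Let $\Delta>0$ and $\theta\in\mathcal T$, and let $g$ vanish outside $J$, with $\|g\|_{BV}\le C$. Then $Q_\theta(g,\cdot)$ has a unique minimizer in $\mathcal H$, which is linear in $g$. It satisfies*
$$\zeta(y)=\frac1{S(y)}\int_y^1\xi\theta,\qquad \|\chi\|_{BV}\le C,\qquad \|\xi\|_{BV}+\|\zeta\|_\infty\le\frac C\Delta,\qquad \min Q_\theta(g,\cdot)\le\frac C\ell .$$

**Proof.** The Cauchy–Schwarz inequality gives $\chi(y)^2\le\|\zeta\|_{\mathcal H}^2\log\{1/(1-y)\}$. Since $w(y)\ge\Delta y$, the map $\zeta\mapsto\chi$ is bounded from $\mathcal H$ to $L^2(\theta/w)$. Also $S(y)$ is of order $1-y$. Thus $Q_\theta(g,\cdot)$ is a continuous, coercive quadratic function. Its unique minimizer depends linearly and continuously on $g\in L^\infty(J)$.

Put $k(y)=\int_y^1\xi\theta$. The first-order condition is $\zeta=k/S$ a.e. on $\{v>0\}$, and we use this version of $\zeta$ everywhere. In particular, $\|\zeta\|_\infty\le\|\xi\|_\infty$.

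Consider first $g=1_{(x,1]}$ with $t\le x<1$. Truncating $\chi$ to $[0,1]$ replaces $\zeta$ by $\zeta1(0<\chi<1)$ and does not increase $Q_\theta$. By uniqueness, $0\le\chi\le1$. Hence $k\ge0$ on $[x,1]$, and $k$ is nondecreasing on $(0,x]$.

Suppose that $k<0$ on a maximal interval $(0,y_1)$. There $\chi'=vk/S\le0$, so $\chi=0$ and $k$ is constant. This contradicts $k(y_1)\ge0$. Thus $k\ge0$ everywhere.

It follows that $\chi$ is nondecreasing. It is also convex on $[0,x]$, since $vk/S$ is nondecreasing there. As $w$ is concave, $\chi/w$ is nondecreasing on $(0,x]$. Moreover, $(1-\chi)/w$ is nonincreasing on $(x,1]$. Both take values in $[0,1/w(x)]$, so $\|\xi\|_{BV}\le C/\Delta$.

A general $g$ is, apart from countably many points, a uniform limit of sums $\sum_ja_j1_{(x_j,1]}$ with $x_j\ge t$ and $\sum|a_j|\le C$. The bounds on $\chi$ and $\xi$ follow from linearity and the lower semicontinuity of total variation.

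Finally, if $\Delta\le t/2$, then $v\ge1-\Delta/t\ge1/2$ on $J$. The choice $\zeta=\bar g'/v$ on $J$, and zero elsewhere, gives $Q_\theta\le C\Omega(g)^2/\Delta\le C/\ell$ by (A.5). If $\Delta>t/2$, take $\zeta=0$. ∎

**Lemma A.3.** *Let $(g,\theta)$ and $(\tilde g,\tilde\theta)$ be as in Lemma A.2. Suppose that $\|\tilde S-S\|_\infty+\|\tilde g-g\|_J^2\le\eta\ell$ with $\eta\le1$. Then $Z=Z[g,\theta]$ and $\tilde Z=Z[\tilde g,\tilde\theta]$ satisfy*
$$E_\theta(\tilde Z-Z)^2\le C\eta/\ell,\qquad |E_{\tilde\theta}\tilde Z^2-E_\theta Z^2|\le C\sqrt\eta/\ell .$$

**Proof.** Write $w\xi^2=(g-\chi)\xi$ and $v\zeta^2=\chi'\zeta$. At any pair satisfying the bounds of Lemma A.2, (A.4) gives
$$|Q_{\tilde\theta}-Q_\theta|\le C\|\tilde S-S\|_\infty/\Delta\le C\eta/\ell.\tag{A.7}$$
Let $Z'=Z[g,\tilde\theta]$. Since $Z$ minimizes the second moment over an affine space containing $Z'$,
$$E_\theta(Z'-Z)^2=E_\theta Z'^2-E_\theta Z^2\le E_{\tilde\theta}Z'^2-E_{\tilde\theta}Z^2+C\eta/\ell\le C\eta/\ell .$$
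Next, $\tilde Z-Z'=Z[\tilde g-g,\tilde\theta]$, and $Q_\theta\le CQ_{\tilde\theta}$. Therefore
$$E_\theta(\tilde Z-Z')^2\le CQ_{\tilde\theta}(\tilde g-g,0)\le C\|\tilde g-g\|_J^2/\Delta\le C\eta/\ell .$$
This proves the first claim. The second follows from the first, (A.7) and $E_\theta Z^2\le C/\ell$. ∎

**Lemma A.4.** *There is an event $\mathcal E$ of probability at least $1-1/n$, determined by the first subsample, on which the following hold.*

*(i) $\|\tilde S-S\|_\infty\le C(L/n)^{1/3}$.*

*(ii) If $m>n^{1/3}L^{2/3}$, then $\sup_J|\tilde S-S|+\|\tilde\theta-\theta\|_J^2\le C\sqrt L\,\epsilon$.*

*(iii) If $m\ge n^{2/5}$, then $\|p-\Pi\theta\|_\infty\le n^{-1/50}$.*

**Proof.** The histogram in (3.6) has bias $O(h_1)$ because $S$ is Lipschitz. Its variance is at most $C/(nh_1)=Ch_1^2/L$. There are polynomially many constraints. By Bernstein's inequality and (A.6), the true $\theta$ satisfies all of them with probability at least $1-1/n$, when $C_3$ is large. On this event $\tilde\theta$ satisfies them too.

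Part (i) follows from (3.6) and the Lipschitz property. In (ii), $L/m\le\sqrt L\epsilon$ and $s_I\le\epsilon$. Apply (3.7) to the intervals $(x,1]$, and then (A.4) with $g=\tilde\theta-\theta$. In (iii), $mh_*\ge n^{1/20}/(2L)$, and (3.7) bounds the error of each cell average by $C\sqrt{L/(mh_*)}$. ∎

**Lemma A.5.** *Let $m\ge n^{2/5}$ and $\mathcal C=\sum_{I\in\mathcal P}1/\max(|I|,\ell)$. Then*
$$E\|\theta-\Pi\theta\|_J^2\le\begin{cases}C\epsilon\sqrt\Lambda,&m\le\sqrt n,\\ C(m^{-3/4}+\epsilon/L),&m\ge\sqrt n,\end{cases}\qquad E\,\mathcal C\le C\{\min(m,\sqrt n)+L^2/\epsilon\}.$$

**Proof.** Put $\beta_I=\int H_I\theta$. Then $|\beta_I|\le|I|V_I$, where $V_I$ is the variation of $\theta$ in the interior of $I$. Hence
$$\sum_{|I|=h}|\beta_I|\le Ch,\qquad \sum_{I:|\beta_I|>u}\frac1{|I|}\le\frac Cu\quad(u>0).\tag{A.8}$$
The second bound is a weak-type estimate of the kind studied by Cohen et al. (2003). To prove it, note that the family $\{I:|\beta_I|>u\}$ is finite. Its minimal members are disjoint and satisfy $1/|I|\le V_I/u$. The reciprocal lengths of all dyadic intervals containing a given $I$ sum to at most $2/|I|$.

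*Approximation error.* By Parseval's identity for the Haar system, $\|\theta-\Pi\theta\|_J^2$ is at most the sum of $\beta_I^2/|I|$ over unmarked intervals. Lengths at most $h_*$ contribute at most $Ch_*$. For $h_*<|I|<m^{-1/2}$,
$$\beta_I^2\,P(I\text{ is unmarked})\le C\min(\beta_I^2,\nu_I^2)\le C\nu_I|\beta_I|.$$
This is immediate if $|\beta_I|\le4\nu_I$, and follows from Chebyshev's inequality otherwise. By (A.8), each level thus contributes at most $C\nu_I$.

The sum over levels with $|I|\le\min(\ell,m^{-1/2})$ is of the order of its largest term. It is at most $Cm^{-3/4}$ if $m\ge\sqrt n$, and at most $C\epsilon\sqrt\Lambda$ otherwise.

When $m<\sqrt n$, the levels $\ell<|I|<m^{-1/2}$ remain. On them $\nu_I\le\nu:=C_4\epsilon\sqrt\Lambda$, and the second bound in (A.8) gives
$$\sum_I\frac{\min(\beta_I^2,\nu^2)}{|I|}=\int_0^\nu2u\sum_{|\beta_I|>u}\frac1{|I|}\,du\le C\nu .$$

*Size of the partition.* Give $I$ the weight $1/\max(|I|,\ell)$. Then $\mathcal C$ is at most four times the total weight of the bisected intervals. Put $q=\min(m,\sqrt n)$. The intervals of length at least $m^{-1/2}$ have total weight at most $Cq$.

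Consider a length $h=m^{-1/2}/u>h_*$ with $u>1$. An interval of this length, together with its ancestors shorter than $m^{-1/2}$, has weight at most $(1+\log_2u)/\max(h,\ell)$.

Since $ms_I\ge\sqrt{mh_*}$ grows as a power of $n$, Bernstein's inequality applies in its Gaussian range. For large $C_4$, an interval with $|\beta_I|\le\nu_I$ is therefore marked with probability at most $2u^{-4}$. There are at most $1/h$ intervals at this level, and $1/\{h\max(h,\ell)\}\le u^2q$. Summing over the geometric sequence of values of $u$, these marks contribute at most $Cq$ in expectation.

By (A.8), at most $Ch/s_I$ intervals of length $h$ have $|\beta_I|>\nu_I$. They contribute at most $CLh/\{s_I\max(h,\ell)\}\le CL/\epsilon$. There are $O(L)$ levels. ∎

**Lemma A.6.** *For $m\ge n^{2/5}$,*
$$\hat\tau^{(1)}-\tau(\theta)=P_{n,2}\tilde Z-\int\psi_p\theta+\mathrm{Rem},\qquad E\{|\mathrm{Rem}|1_{\mathcal E}\}\le C\epsilon\sqrt\Lambda .$$
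*If $m/\sqrt n\to\infty$, this expectation is $o(\epsilon)$, uniformly on $\mathcal V$.*

**Proof.** Put $d=\Pi\theta-p$. On $\mathcal E$, Lemma A.4 gives $\|d\|_J^2+|\int_Jd|\le C\sqrt L\epsilon$ and $\|d\|_\infty\le n^{-1/50}$. Since (2.3) is linear in $\Phi$, Taylor's formula gives
$$\tau(\Pi\theta)=\tau(p)+\int\psi_pd+\frac1{2B_p^\alpha}\int_J\phi''(p)d^2+O\Big(\|d\|_\infty\|d\|_J^2+\Big|\int_Jd\Big|\,\|d\|_J\Big).$$
The last term is $o(\epsilon)$. As $\psi_p$ is constant on the cells of $\mathcal P$, (3.3) gives $\int\psi_pd=\int\psi_p\theta$. Similarly $\int\psi_{\Pi\theta}\theta=0$, so (A.3) gives $|\tau(\Pi\theta)-\tau(\theta)|\le C\|\theta-\Pi\theta\|_J^2$. Lemma A.5 bounds the expectation of this term as required.

Let $X_{j,I}=|I|^{-1/2}\{\hat\Theta_j(1_I)-\int_I\theta\}$. The sum in (3.8) equals $\int_J\phi''(p)d^2+W_1+W_2$, where
$$W_1=\sum_I\phi''(p_I)d_I|I|^{1/2}(X_{2,I}+X_{3,I}),\qquad W_2=\sum_I\phi''(p_I)X_{2,I}X_{3,I}.$$
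Condition on the first subsample. The vectors $X_2$ and $X_3$ are independent and centered, with a common covariance matrix $\Sigma$. By (A.6),
$$\|\Sigma\|_{\rm op}\le C/m,\qquad \operatorname{tr}\Sigma\le C\sum_Is_I^2/|I|=C\epsilon^2\mathcal C .$$
On $\mathcal E$, the conditional second moment of $W_1$ is at most $C\|d\|_J^2/m=o(\epsilon^2)$. That of $W_2$ is at most $C\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. By Lemma A.5,
$$EW_2^2\le C\epsilon^2\Big\{\min\Big(1,\frac{\sqrt n}m\Big)+\frac{L^2}{m\epsilon}\Big\}.$$
Since $m\epsilon\ge n^{1/20}$, both claims follow. ∎

The lower bounds use random perturbations of a fixed $\theta_0\in\mathcal T$. Let $b=1$ on $(0,\frac14]\cup(\frac34,1]$ and $b=-1$ on $(\frac14,\frac34]$. Let $b_1,\dots,b_N$ be copies of $b$, of unit height, on disjoint intervals of length $h$ in $(t,(1+t)/2]$, where $N=\lfloor(1-t)/(2h)\rfloor$. Put
$$\theta_\omega=\theta_0+a\sum_j\omega_jb_j .$$
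The $\omega_j$ are independent. Each equals $1$ or $-1$ with probability $\pi/2$ apiece, and $0$ otherwise, where $\pi=\eta/(aN)$.

**Lemma A.7.** *Let $0<a\le\eta$, with $\eta$ and $h$ small and $\pi\le1$. Then each $\theta_\omega$ corresponds to a density with the same $\mu$ and $\bar F(t)$ as $\theta_0$. With prior probability at least $1-4a/\eta$,*
$$TV\Big(\log\frac{\theta_\omega}{\theta_0}\Big)\le C\eta,\qquad \|S_\omega-S_0\|_\infty+\|\theta_\omega-\theta_0\|_J^2\le Cah,$$
$$\tau(\theta_\omega)-\tau(\theta_0)-\int\psi_{\theta_0}\theta_\omega\le-c\eta ah.\tag{A.9}$$
*The likelihood ratio $\mathrm{LR}$ of the mixture of sample laws to the sample law under $\theta_0$ satisfies*
$$\log E_0\mathrm{LR}^2\le C\frac h{a^2}z^2\exp(z),\qquad z=Ca^2h(m+nh^2).\tag{A.10}$$

**Proof.** The first claim follows from $\int b_j=\int yb_j(y)\,dy=0$. By Chebyshev's inequality, the number of nonzero $\omega_j$ lies between $\eta/(2a)$ and $2\eta/a$ with the stated probability. This gives the first two bounds, and also $\|\theta_\omega-\theta_0\|_J^2\ge\eta ah/2$. Since $B$ is unchanged and $\phi''\le-c$ on the relevant range, (A.9) follows.

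For one observation, the likelihood ratio is $1+a\sum_j\omega_j\kappa_j$, where
$$\kappa_j=D\frac{b_j(Y)}{\theta_0(Y)}+(1-D)\frac{\int_Y^1b_j}{S_0(Y)}.$$
These variables are centered and have disjoint supports, and $E_0\kappa_j^2\le C(\Delta h+h^3)$. With an independent copy $\omega'$ of $\omega$,
$$E_0\mathrm{LR}^2=E\Big(1+a^2\sum_j\omega_j\omega_j'E_0\kappa_j^2\Big)^n\le\{1+\pi^2(\cosh z-1)\}^N .$$
Now use $N\pi^2\le Ch/a^2$ and $\cosh z-1\le z^2\exp(z)$. ∎

### Proofs of the theorems for $\mathcal V$

**Proof of Theorem 4.2.**

*Upper bound.* The events on which Lemma A.4 fails contribute $O(1/n)$. By (A.3) and (A.4), $|\tau(\tilde\theta)-\tau(\theta)|\le C\sup_J|\tilde S-S|$. If $m<n^{2/5}$, this is at most $Cr_n$ by Lemma A.4, since $\Lambda\ge L/5$ whenever $0<m<n^{2/5}$.

If $m\ge n^{2/5}$, apply Lemma A.6 to each cyclic order. Its leading term is conditionally centered by (3.4). Its conditional variance is at most $C/(n\ell)=C\epsilon^2$, by Lemma A.2 and $Q_\theta\le CQ_{\tilde\theta}$.

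*Lower bound.* If $m>\sqrt n$, then $e(1)=\epsilon$ and $\Lambda\le\log3$, so (A.2) suffices.

Otherwise apply Lemma A.7 at the uniform density, for which $\psi_{\theta_0}=0$. Fix $\eta$ with $C\eta\le V$, and then take $c_1$ sufficiently small.

If $m\le n^{1/3}L^{2/3}$, take $h=(L/n)^{1/3}$ and $a=c_1$. Then $z\le Cc_1^2L$, and the right side of (A.10) tends to zero.

If $n^{1/3}L^{2/3}<m\le\sqrt n$, take $h=\ell$ and $a=c_1\sqrt\Lambda\,\epsilon/\ell\le c_1$. Then $z\le Cc_1^2\Lambda$ and $h/a^2=m^2/(c_1^2n\Lambda)$. Since $m^2/n\le3\exp(-\Lambda)$, the right side of (A.10) is at most $Cc_1^2$.

In both cases $h/a\to0$, so $\pi\le1$, and $ah=c_1r_n$. The mixture and the null law have total variation distance at most $1/2$. With prior probability at least $9/10$, the perturbed density belongs to $\mathcal V$ and its entropy is smaller by at least $cr_n$. Comparing any estimator with the midpoint of this gap gives a test whose two error probabilities sum to at least $1/2$. Hence the estimator errs by at least $cr_n/2$, with probability at least $1/5$, at some member of $\mathcal V$. ∎

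**Proof of Theorem 4.3.**

(a) By Lemmas A.4 and A.5 and (A.3),
$$\|\tilde S-S\|_\infty+\|\psi_p-\psi_\theta\|_J^2=O_P\{(L/n)^{1/3}+\sqrt L\epsilon\}=o_P(\ell),$$
uniformly on $\mathcal V$. By Lemma A.3 and the conditional Chebyshev inequality,
$$P_{n,2}\tilde Z-\int\psi_p\theta=P_{n,2}Z_f+o_P(\epsilon),\qquad \hat\sigma^2=\sigma_f^2+o_P(1/\ell).$$
Combine this with Lemma A.6 and average over the cyclic orders. Dropping two observations changes $P_nZ_f$ by $O(1/m)=o(\epsilon)$, and the truncation is inactive with probability tending to one. This proves (4.1).

Under A4, $\hat\sigma/\sigma_f\to1$ in probability, and Lemma A.2 gives
$$\|Z_f\|_\infty/(\sigma_f\sqrt n)\le C/(m\epsilon)\to0.\tag{A.11}$$
Here and in the proof of Theorem 4.4, constants may depend on the limit in A4. The Lindeberg central limit theorem completes the proof of (a).

(b) Pass to a subsequence with $m=O(\sqrt n)$. Suppose that $\hat\tau$ is uniformly efficient on a neighbourhood of $f_0$, where $TV(\log f_0)<V$. Apply Lemma A.7 with $h=\ell$, $a=\epsilon/\ell$ and a sufficiently small fixed $\eta$. Then $a\to0$, $z=O(1)$, $h/a^2=m^2/n=O(1)$ and $\pi\to0$. With prior probability tending to one, $f_\omega$ lies in the neighbourhood and (A.9) holds with $ah=\epsilon$.

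By (A.10), $E_0\mathrm{LR}^2=O(1)$. Events whose probability tends to zero under $f_0$ therefore have the same property under the mixture. Under the joint law of $\omega$ and the data, we thus have both
$$\hat\tau=\tau(f_0)+P_nZ_{f_0}+o_P(\epsilon)\qquad\text{and}\qquad \hat\tau=\tau(f_\omega)+P_nZ_{f_\omega}+o_P(\epsilon).$$
Since $\epsilon=o(\ell)$, Lemma A.3 and (A.3) show that $Z_{f_0}-Z_{f_\omega}$ has variance $o(1/\ell)$ under $f_\omega$. Its mean is $\int\psi_{\theta_0}\theta_\omega$ by (3.4). Subtracting the two expansions gives
$$\tau(f_\omega)-\tau(f_0)-\int\psi_{\theta_0}\theta_\omega=o_P(\epsilon),$$
which contradicts (A.9). ∎

**Proof of Theorem 4.4.** We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that experiments indexed by $u\in\mathbb R$ have log-likelihood ratios $uN_n-u^2/2+o_P(1)$, with $N_n\to N(0,1)$ in law under $u=0$. Suppose also that the normalized parameter differs from its value at $0$ by $u+o(1)$. Then the supremum, over finite sets of values of $u$, of the lower limit of the maximum risk is at least $E\mathcal L(|N(0,1)|)$.

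Let $\xi$ correspond to $Z_f$, and put
$$\theta_u=\theta\{1+u\xi/(\sigma_f\sqrt n)\}.$$
By the formula for $\zeta$ in Lemma A.2, this multiplies the measure (2.1) by $1+uZ_f/(\sigma_f\sqrt n)$. Since $EZ_f=0$, its total mass $\int y\theta_u(y)\,dy$ equals one. Thus $\theta_u$ corresponds to the density $f_u=\theta_u/\int\theta_u$. Lemma A.2 also gives $TV(\log(f_u/f))\le C|u|/(m\epsilon)\to0$, so eventually $f_u\in\mathcal N_\eta(f)$.

By (A.11), the log-likelihood ratio has the required expansion with $N_n=\sqrt nP_nZ_f/\sigma_f$. By (3.4), $\int\psi_\theta\theta_u=E_{f_u}Z_f=u\sigma_f/\sqrt n$. Moreover, $\|\xi\|_J^2\le C\sigma_f^2/\Delta$, so $\|\theta_u-\theta\|_J^2\le Cu^2/m=o(\epsilon)$. Now (A.3) gives $\sqrt n\{\tau(f_u)-\tau(f)\}/\sigma_f\to u$. ∎

**Proof of Theorem 4.5.** We have $\psi_\theta(y)=w(y)\xi(y)+\int_0^yv\zeta$ and $w(y)+\int_0^yv=y$. By the Cauchy–Schwarz inequality,
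$$\psi_\theta(y)^2\le y\Big\{w(y)\xi(y)^2+\int_0^yv\zeta^2\Big\}.$$
Multiplying by $\theta(y)/y$ and integrating gives the lower bound. If $T=\infty$, then $v=0$ and $w(y)=y$, so equality holds.

Now let $f$ be continuous and $\Delta\to0$. The map $g\mapsto\sigma(g)=\{\min_\zeta Q_\theta(g,\zeta)\}^{1/2}$ is a seminorm. The function $g_0=\psi_\theta-\psi_\theta(t+)1_J$ is continuous on $[0,1]$ and has bounded variation. Hence $\Omega(g_0)^2=o(\ell)$, and the last step in the proof of Lemma A.2 gives $\sigma(g_0)^2=o(1/\ell)$. It remains to find $\sigma(1_J)$.

Let $b=\{w(t)S(t)/\theta(t)\}^{1/2}$, which has order $\ell$. Put $u=1_J-\chi$. This function has a unit jump at $t$, and $u'$ denotes its derivative elsewhere. Then
$$Q_\theta(1_J,\zeta)=\int u^2\,\theta/w+\int_{\{v>0\}}u'^2\,S/v .$$
On a small fixed interval $I$ centered at $t$, we have $v\to1$ uniformly, and $w(y)/w(t)$ lies between $1$ and $y/t$. The contribution of $I$ to $Q_\theta$ is therefore
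$$S(t)\int_I(u^2/b^2+u'^2),$$
up to a factor that tends to one as first $\Delta\to0$ and then $|I|\to0$.

For an upper bound, take $u(y)=\frac12\operatorname{sgn}(y-t)\exp(-|y-t|/b)$, multiplied by a fixed smooth cutoff that is supported in $I$ and equals one near $t$. The last display is then $\{1+o(1)\}S(t)/(2b)$.

For a lower bound, the minimizer satisfies $\int u^2\le C\Delta\sigma(1_J)^2\to0$. Hence $\inf|u|\to0$ on each side of $t$ within $I$. Since $u^2/b^2+u'^2\ge|(u^2)'|/b$, the same display is at least
$$\frac{S(t)}b\{u(t-)^2+u(t+)^2-o(1)\}\ge\frac{S(t)}b\Big\{\frac12-o(1)\Big\}.$$
Thus $\sigma(1_J)^2=\{1+o(1)\}\frac12S(t)\sqrt{\lambda/w(t)}$. Substituting $\psi_\theta(t+)$ from (3.3), with $B=S(t)=\bar F(t)/\mu$, gives (4.2). ∎
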